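\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\oc}{{!}}
\newcommand{\LL}{\lambda\mathrm{LL}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Let}[2]{\mathtt{let}\ #1=#2\ \mathtt{in}\ }
\newcommand{\Letk}{\mathtt{let}\ \kappa\ \mathtt{in}\ }
\newcommand{\dplus}{\mathbin{\dot{+}}}
\newcommand{\dmul}{\mathbin{\dot{*}}}
\newcommand{\dten}{\dot{\otimes}}
\newcommand{\dup}{\mathrm{dup}}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\W}{\mathcal{W}}
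\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\FJ}{\mathcal{F}^{\mathtt{Jax}}}
\newcommand{\UJ}{\mathcal{U}^{\mathtt{Jax}}}
\newcommand{\TJ}{\mathcal{T}^{\mathtt{Jax}}}
\newcommand{\dB}{\delta^{\mathtt{B}}}
\newcommand{\dead}{\mathrm{dead}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\title{A Short Soundness Proof for the\\ Linear Logic Encoding of JAX Autodiff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giusti and Pagani encode Linear A, the calculus of Radul et al.\ for automatic differentiation in JAX, into a linear $\lambda$-calculus. Their main result is that the encoding is sound for both values and workload, together with the forward, unzipping and transpose transformations, and that unzipping can be skipped.

We give a short, self-contained proof. At the types concerned, their extensional equivalence is equality of ordinary functions. Each transformation then commutes with the encoding because both sides denote the same derivative, the same map or the same adjoint. The cost of transposition comes from one count of inputs and outputs.

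The qualitative statements are proved in full. Two workload bounds are false as printed in the extended version of their paper, so we give counterexamples and prove corrected forms. The forward bound must charge unused variables. The transpose bound needs a safe term and a recursive removal of unused functions. Neither correction weakens the resulting bound on the cost of differentiating a Linear A program.
\end{abstract}

\section{Introduction}

Take a straight-line program $P$ for a differentiable map $h$ between Euclidean spaces. The forward mode of automatic differentiation (AD) produces a program for the derivative $\mathrm{D}h(x)$. The reverse mode produces one for its adjoint, which gives the gradient when $h$ is real-valued. JAX derives the second mode from the first~\cite{Frostig}. It differentiates forward ($\F$), separates the values from the tangents (unzipping, $\U$), and reverses the tangent computation (transpose, $\T$):
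\[
  \T(\U(\F(P)))\quad\text{computes}\quad x\mapsto (h(x),\mathrm{D}h(x)^*).
\]
Radul et al.~\cite{Radul} define these steps on a calculus called Linear A. Giusti and Pagani~\cite{GP} give a translation $\delta$ of Linear A into $\LL$, a $\lambda$-calculus for linear logic~\cite{Girard}, and define the three steps on a fragment of $\LL$. They compare terms by an extensional equivalence $\sim$ and measure them by a workload $\W$, which bounds the arithmetic done by the terms that they call safe.

We prove their main result in the following form. The numeric primitives are assumed differentiable, of arity between $1$ and $m$.
\begin{enumerate}
\item The term $\delta(e)$ is safe, computes the same values as $e$, and has $\W(\delta(e))\le\W(e)$.
\item Each of $\F$, $\U$ and $\T$ commutes with the translation up to $\sim$, and preserves safety.
\item $\W(\F(P))\le 3m\,\W(P)+\dead(P)$, where $\dead(P)$ counts the scalars that $P$ binds and never uses. Also $\W(\U(R))=\W(R)$. Finally $\W(\T(R))+|L|\le\W(R)+|H|$, if $R$ is safe, has no free function variable, and has $|L|$ tangent inputs and $|H|$ tangent outputs.
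\item $\U$ and $\T$ respect $\sim$, and $\T(R)\sim\T(\U(R))$, so unzipping can be skipped.
\end{enumerate}
Item 3 departs from the printed statements in three ways: the summand $\dead(P)$, the hypothesis that $R$ is safe, and the test by which $\T$ removes unused functions. Section~\ref{sect:comparison} shows that the bounds fail if any one of these changes is undone.

\paragraph*{Benefits of this proof}
The original proof rewrites one side of each commutation into the other. It relies on strong normalisation, confluence, context closure of $\sim$, let-commutations and a second translation of tangent expressions. We use none of these. We show once that $\sim$ is equality in the set-theoretic model (Proposition~\ref{prop:adequacy}). After that, the two sides of a commutation never have to be compared syntactically.

The longest argument of~\cite{GP}, the workload of $\T$, becomes a small table. The reason is that we measure a tangent term against the variables it uses, rather than all those in scope. The table also shows that the bound is an equality when every bound function is used.

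\paragraph*{Contents of the paper}
Sections~\ref{sect:jax} and~\ref{sect:ll} present the two calculi. Section~\ref{sect:translation} treats $\delta$, and Sections~\ref{sect:forward}--\ref{sect:transpose} treat the three transformations, each in the order type, soundness, workload. Section~\ref{sect:comparison} has the counterexamples. The appendices contain all proofs and use no result of~\cite{GP} or~\cite{Radul}.

\paragraph*{Related work}
The calculi, the transformations and the statements come from~\cite{Radul,GP}. We follow the extended version of~\cite{GP}, and know of no other proof of its results. Proposition~\ref{prop:jax} and the amortised form of the transpose bound are due to Radul et al. Giusti and Pagani already relate $\T$ to the adjoint for tangent terms whose free variables are all tangents, although they do not derive the commutations this way. The correction for free function variables in our count is also theirs.

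The methods are classical. We use Tait's computability argument~\cite{Tait} to obtain adequacy in the sense of Plotkin~\cite{Plotkin}, and a grading in the spirit of phase semantics~\cite{Girard}. Proving AD correct through denotations is standard~\cite{Elliott,Huot,CHAD}. Our count is an instance of the transposition principle, by which transposing a linear circuit changes its number of additions by the number of outputs minus the number of inputs~\cite{KKB,BLS}.

\section{Autodiff in brief}\label{sect:jax}

\subsection{Syntax and Semantics}

The types of Linear A are $\tau,\sigma::=\R\mid\one\mid\tau\otimes\sigma$. We write $|\tau|$ for the number of occurrences of $\R$ in $\tau$, and $\sem\tau$ for the Euclidean space of nested tuples of that shape. Variables are primal ($x$) or tangent ($\dot x$). Primal atoms, tangent atoms and expressions are
\begin{align*}
a&::=\underline r\mid\varphi(\vec x)\mid\otimes(\vec x),\qquad\qquad
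b::=\dot 0_\sigma\mid\dot x\dplus\dot y\mid x\dmul\dot y\mid\dup(\dot y)\mid\dten(\vec{\dot y}),\\
e&::=a\mid b\mid(x;\dot y)\mid\Let{(x;\dot y)}{e_1}e_2\mid\Let{\otimes(\vec x)}{z}e\mid\Let{\dten(\vec{\dot y})}{\dot z}e\mid\drop(e).
\end{align*}
Tuples have zero or two components. A primitive $\varphi:\R^n\to\R$, with $1\le n\le m$, is differentiable and comes with primitives $\partial_i\varphi$ for its partial derivatives.

A judgement $\Gamma;\dot\Gamma\vdash e:(\tau;\sigma)$ gives the types of the primal and tangent results. The atoms $a$ and $b$ have types $(\tau;\one)$ and $(\one;\sigma)$, and $\drop(e)$ has type $(\one;\one)$. The rules are those of simple types, except that each tangent variable is used exactly once and each primal variable at least once.

Fix an enumeration $\theta$ of $\dot\Gamma$ and a valuation $\rho$ of $\Gamma$. Then $\sem e\rho$ is a pair $(v,\ell)$ of a value $v\in\sem\tau$ and a linear map $\ell$ from the values of $\theta$ to $\sem\sigma$. Each construct has its evident meaning. In particular, if $\sem{e_1}\rho=(v_1,\ell_1)$ and $\sem{e_2}\rho[x{:=}v_1]=(v_2,\ell_2)$, then
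\begin{equation}\label{eq:let}
\sem{\Let{(x;\dot y)}{e_1}e_2}\rho=\bigl(v_2,\ s\mapsto\ell_2(\ell_1(s|_{\theta_1}),s|_{\theta_2})\bigr).
\end{equation}
Throughout, $\theta_i$ is the sublist of $\theta$ free in the $i$-th subexpression.

The workload $\W(e)$ charges $1$ for each $\varphi$, $|\sigma|$ for each $\dplus$ or $\dmul$ at type $\sigma$, and $|\tau|+|\sigma|$ for dropping a result of type $(\tau;\sigma)$. Charging literals and zeros too, as~\cite{GP} does, would only weaken our bounds.

Padding with empty tuples gives one-sided variables and lets, and naming intermediate results gives compound operands. With these cost-free abbreviations, the sublanguage Linear B is
\begin{align*}
e^p&::=x\mid a\mid\Let{x}{e^p_1}e^p_2\mid\Let{\otimes(\vec x)}{z}e^p\mid\drop(e^p),\\
\dot e&::=\dot x\mid b\mid\dten(\dot e_1,\dot e_2)\mid\Let{\dot x}{\dot e_1}\dot e_2\mid\Let{\dten(\vec{\dot y})}{\dot z}\dot e\mid\drop(\dot e),
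\qquad d::=K[(e^p;\dot e)],
\end{align*}
where $K$ is a stack of definitions $x=e^p$ and $\otimes(\vec x)=z$.

\subsection{The Transformations of Linear A}

In both calculi, the input of a transformation has its bound variables distinct from each other and from its free variables. In the clauses below we leave implicit the $\dup$ and $\drop$ that typing requires when a variable is shared or unused.

\paragraph*{Forward}
Each primal variable $x$ gets a tangent $\dot x$ of the same type.
\begin{gather*}
\FJ(x)=(x;\dot x),\qquad\FJ(\underline r)=(\underline r;\dot 0),\qquad\FJ(\otimes(\vec x))=(\otimes(\vec x);\dten(\vec{\dot x})),\\
\FJ(\varphi(\vec x))=\Let{w_1}{\partial_1\varphi(\vec x)}\cdots\Let{w_n}{\partial_n\varphi(\vec x)}(\varphi(\vec x);\ w_1\dmul\dot x_1\dplus\cdots\dplus w_n\dmul\dot x_n),\\
\FJ(\Let{x}{e_1}e_2)=\Let{(x;\dot x)}{\FJ(e_1)}\FJ(e_2),\qquad\FJ(\drop(e))=\drop(\FJ(e)),\\
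\FJ(\Let{\otimes(\vec x)}{z}e)=\Let{\otimes(\vec x)}{z}\Let{\dten(\vec{\dot x})}{\dot z}\FJ(e).
\end{gather*}

\paragraph*{Unzipping}
We set $\UJ(e)=K[(e^p;\dot e)]$ for the following triple $e^\bullet=(K,e^p,\dot e)$.
\begin{gather*}
(x;\dot y)^\bullet=([\,],x,\dot y),\qquad a^\bullet=([\,],a,\dten()),\qquad b^\bullet=([\,],\otimes(),b),\\
(\Let{(x;\dot y)}{e_1}e_2)^\bullet=(K_1[\Let{x}{e_1^p}K_2],\ e_2^p,\ \Let{\dot y}{\dot e_1}\dot e_2),\\
(\Let{\otimes(\vec x)}{z}e_1)^\bullet=(\Let{\otimes(\vec x)}{z}K_1,\ e_1^p,\ \dot e_1),\\
(\Let{\dten(\vec{\dot y})}{\dot z}e_1)^\bullet=(K_1,\ e_1^p,\ \Let{\dten(\vec{\dot y})}{\dot z}\dot e_1),\qquad
\drop(e_1)^\bullet=(K_1,\drop(e_1^p),\drop(\dot e_1)).
\end{gather*}

\paragraph*{Transpose}
We set $\TJ_{\theta;\dot u}(K[(e^p;\dot e)])=K[(e^p;\dot e^{\dagger}_{\dot u})]$. Here $\dot e^\dagger_{\dot u}$ takes one input $\dot u$, of the result type of $\dot e$, and returns the right-nested tuple $\dten\theta$ indexed by the inputs of $\dot e$.
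\begin{gather*}
\dot x^\dagger_{\dot u}=\dten()^\dagger_{\dot u}=\dot u,\qquad(x\dmul\dot y)^\dagger_{\dot u}=x\dmul\dot u,\qquad\dot 0^\dagger_{\dot u}=\drop(\dot u),\qquad\drop(\dot e)^\dagger_{\dot u}=\dot 0,\\
(\dot x\dplus\dot y)^\dagger_{\dot u}=\dup(\dot u),\qquad\dup(\dot y)^\dagger_{\dot u}=\Let{\dten(\dot u_1,\dot u_2)}{\dot u}\dot u_1\dplus\dot u_2,\\
\dten(\dot e_1,\dot e_2)^\dagger_{\dot u}=\Let{\dten(\dot u_1,\dot u_2)}{\dot u}\Let{\dten\theta_1}{(\dot e_1)^\dagger_{\dot u_1}}\Let{\dten\theta_2}{(\dot e_2)^\dagger_{\dot u_2}}\dten\theta,\\
(\Let{\dot x}{\dot e_1}\dot e_2)^\dagger_{\dot u}=\Let{\dten(\dot x,\theta_2)}{(\dot e_2)^\dagger_{\dot u}}\Let{\dten\theta_1}{(\dot e_1)^\dagger_{\dot x}}\dten\theta,\\
(\Let{\dten(\vec{\dot y})}{\dot z}\dot e_2)^\dagger_{\dot u}=\Let{\dten(\vec{\dot y},\theta_2)}{(\dot e_2)^\dagger_{\dot u}}\Let{\dot z}{\dten(\vec{\dot y})}\dten\theta.
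\end{gather*}

\begin{proposition}[Semantics of Autodiff]\label{prop:jax}\leavevmode
\begin{enumerate}
\item[(a)] If $e^p$ computes $h$, then $\sem{\FJ(e^p)}\rho=(h(\rho),\mathrm Dh(\rho))$.
\item[(b)] $\sem{\UJ(e)}=\sem e$.
\item[(c)] If $\sem d\rho=(v,\ell)$, then $\sem{\TJ_{\theta;\dot u}(d)}\rho=(v,\ell^*)$.
\end{enumerate}
\end{proposition}

\section{$\LL$}\label{sect:ll}

\subsection{Syntax and Type System}

Types and patterns are
\[
A,B::=\R\mid A\multimap B\mid\one\mid A\otimes B\mid\top\mid A\with B\mid\oc A,\qquad
p,q::=x\mid\oc x\mid()\mid(p,q)\mid\tup{p,q}.
\]
Each variable has a fixed type, and the variables of a pattern are distinct. The constants $c$ are
\[
():\one,\qquad\underline r:\R,\qquad\varphi:\oc\R\otimes\cdots\otimes\oc\R\multimap\oc\R,\qquad{\dplus}:\R\with\R\multimap\R,\qquad{\dmul}:\R\multimap\R\multimap\R.
\]
An environment is a set of patterns. In the rules, $\oc\Gamma$ contains only exponential patterns $\oc x$, and $\Delta_1\uplus\Delta_2$ is the union of two environments that share only exponential patterns.
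\begin{gather*}
x{:}A\vdash x:A\qquad\oc x{:}\oc A\vdash x:A\qquad\vdash c:A\qquad\Delta\vdash\tup{}:\top\qquad\Delta\vdash\underline 0:\R\\[3pt]
\frac{\oc\Gamma\vdash M:A}{\oc\Gamma\vdash\oc M:\oc A}\qquad
\frac{p{:}A,\Delta\vdash M:B}{\Delta\vdash\lambda p.M:A\multimap B}\qquad
\frac{\Delta_1\vdash M:A\multimap B\quad\Delta_2\vdash N:A}{\Delta_1\uplus\Delta_2\vdash MN:B}\\[3pt]
\frac{\Delta_1\vdash M:A\quad\Delta_2\vdash N:B}{\Delta_1\uplus\Delta_2\vdash(M,N):A\otimes B}\qquad
\frac{\Delta\vdash M:A\quad\Delta\vdash N:B}{\Delta\vdash\tup{M,N}:A\with B}\qquad
\frac{\Delta\vdash M:B}{\oc x{:}\oc A,\Delta\vdash M:B}\\[3pt]
\frac{\Delta\vdash M:B}{(){:}\one,\Delta\vdash M:B}\qquad
\frac{p_1{:}A_1,p_2{:}A_2,\Delta\vdash M:B}{(p_1,p_2){:}A_1\otimes A_2,\Delta\vdash M:B}\qquad
\frac{p_i{:}A_i,\Delta\vdash M:B}{\tup{p_1,p_2}{:}A_1\with A_2,\Delta\vdash M:B}
\end{gather*}
We write $\Let pNM$ for $(\lambda p.M)N$, $\S A$ for $\one\with A$, and $\S M$ for $\tup{(),M}$. The last rule and the rule for $()$ allow a pattern $\S f$ to be weakened. A type is \emph{ground} if it has no arrow, and $|A|$ is the number of occurrences of $\R$ in $A$.

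\subsection{$\beta$-reduction}

A \emph{value} for $p$ is obtained from $p$ by replacing its variables with terms, and $\{V/p\}$ is the corresponding substitution. Reduction is the context closure of $(\lambda p.M)V\to M\{V/p\}$ and of the numeric steps
\[
\varphi(\oc\underline{r_1},\dots,\oc\underline{r_n})\to\oc\underline{\varphi(r_1,\dots,r_n)},\qquad
{\dplus}\tup{\underline r,\underline s}\to\underline{r+s},\qquad
{\dmul}\,\underline r\,\underline s\to\underline{rs}.
\]
It makes sense on all \emph{simply typed} terms, those that are well typed when the constraints on resources are ignored. Except for the intermediate terms of a reduction, ``term'' means typable in $\LL$.

\subsection{Logical Equivalence $\sim$}

The relation $M\sim N$ between closed terms of the same type is defined by induction on that type.
\begin{itemize}
\item At $\R$ and $\one$ it means $M=_\beta N$. At $\top$ it always holds.
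\item At $A\otimes B$, $M\to^*(M_1,M_2)$ and $N\to^*(N_1,N_2)$ with $M_i\sim N_i$.
\item At $\oc A$, $M\to^*\oc M_1$ and $N\to^*\oc N_1$ with $M_1\sim N_1$.
\item At $A\with B$, $(\lambda\tup{x_1,x_2}.x_i)M\sim(\lambda\tup{x_1,x_2}.x_i)N$ for $i=1,2$.
\item At $A\multimap B$, $MM'\sim NN'$ whenever $M'\sim N'$.
\end{itemize}
Open terms are related if they become related whenever related closed values are substituted for the patterns of their environment.

We interpret $\LL$ in sets, forgetting linearity. Thus $\sem\R=\R$, both units are singletons, $\otimes$ and $\with$ are cartesian products, $\sem{\oc A}=\sem A$, and $\sem{A\multimap B}$ is the set of all functions. We identify $\sem{\S A}$ with $\sem A$. A simply typed term has its usual denotation $\sem M\rho$, which commutes with substitution and is therefore invariant under reduction. Each element $v$ of a ground type is denoted by a \emph{numeral} $\underline v$, a closed term built from literals, tuples and $\oc$.

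\begin{lemma}[Evaluation]\label{lem:eval}
A closed term of type $\R$, $\one$, $\top$, $A\otimes B$, $A\with B$ or $\oc A$ reduces respectively to $\underline r$, $()$, $\tup{}$, $(M_1,M_2)$, $\tup{M_1,M_2}$ or $\oc M_1$, where the $M_i$ are closed terms. Hence a closed term of ground type reduces to the numeral of its denotation.
\end{lemma}

\emph{Primal} types are $E::=\R\mid\one\mid\oc E\otimes\oc E$, and \emph{tangent} types are $L,H::=\R\mid\top\mid L\with H$. An environment $\oc\Sigma,\S\Phi$ consists of patterns $\oc x$, with $x$ of primal type, and patterns $\S f$, with $f$ a \emph{function variable} of some type $L\multimap H$. A valuation is \emph{linear} if it maps each function variable to a linear map.

\begin{proposition}[Adequacy]\label{prop:adequacy}
Let $M$ and $N$ have type $\oc E\otimes\S(L\multimap H)$ in $\oc\Sigma,\S\Phi$. Then $M\sim N$ if and only if $\sem M\rho=\sem N\rho$ for every linear valuation $\rho$.
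\end{proposition}

\subsection{Workload}

The workload $\W(M)$ charges $1$ for each $\varphi$, $\dplus$ and $\dmul$. For each variable that a $\lambda$ binds and never uses, it also charges the number of occurrences of $\R$ outside any $\oc$ in its type. Nothing is charged inside a subterm $\oc M'$. As in the appendix of~\cite{GP}, a variable bound by an exponential pattern is never charged. A term is \emph{safe} if $\W(M')=0$ for each subterm $\oc M'$, and the two components of each pair $\tup{M_1,M_2}$ share only ground variables.

\section{Translation from Linear A to $\LL$}\label{sect:translation}

\subsection{The Fragment $\LL^{\mathtt A}$}

A type $\tau$ has a primal copy $\mathtt p(\tau)$ and a tangent copy $\mathtt t(\tau)$, of the same shape as $\tau$. Both denote $\sem\tau$. Write $(\oc\vec x)$ for the tuple of the $\oc x_i$, and translate primal atoms by $\underline r^\circ=\oc\underline r$, $\varphi(\vec x)^\circ=\varphi(\oc\vec x)$ and $\otimes(\vec x)^\circ=\oc(\oc\vec x)$. The fragment is
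\begin{align*}
P,Q&::=\oc x\mid a^\circ\mid\Letk P,\qquad\text{where $\kappa$ is a primal definition, $\oc x=Q$ or $(\oc\vec x)=z$,}\\
U&::=u\mid\underline 0\mid\tup{}\mid\tup{U_1,U_2}\mid FU,\\
F,G&::=f\mid{\dplus}\mid{\dmul}\,x\mid\lambda p.U\mid\Let{\S f}{\S F}G,\\
R,S&::=(P,\S F)\mid\Letk S\mid\Let{\S f}{\S F}S\mid\Let{(\oc x,\S f)}{R}S.
\end{align*}
Here $u$ and $p$ have tangent types, and no $F$ has a free tangent variable. We write $\LL^{\mathtt A}$ for the typable terms of the last sort.

\begin{lemma}[Typing and safety]\label{lem:typing}
For a simply typed term of this grammar, consider the judgement for its sort,
\[
\oc\Sigma\vdash P:\oc E,\quad\ \oc\Sigma,\S\Phi,p{:}L\vdash U:H,\quad\ \oc\Sigma,\S\Phi\vdash F:L\multimap H,\quad\ \oc\Sigma,\S\Phi\vdash R:\oc E\otimes\S(L\multimap H),
\]
in any environment covering its free variables. It is derivable exactly when any two occurrences of a function variable lie on opposite sides of some pair $\tup{U_1,U_2}$. The term is then safe exactly when no function variable occurs twice.
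\end{lemma}

\begin{remark}
So in a safe term of the fragment only ground variables are repeated. A reduction that replaces ground variables only by numerals never copies an operator, and its number of numeric steps is at most the workload.
\end{remark}

The componentwise operations $0_H$, ${\dplus}_H$ and ${\dmul}_H\,x$ are definable in the fragment, with workloads $0$, $|H|$ and $|H|$. For a list $\theta$ of tangent variables, $|\theta|$ is its total dimension and $\tup\theta$ is its right-nested tuple. A list of length one gives the variable itself. The empty list gives $\tup{}$ as a term, and a fresh variable of type $\top$ as a pattern.

Two terms do all the wiring in $\delta$ and $\F$. Below, $\theta_1$ and $\theta_2$ are sublists of $\theta$, and $\vec u$ lists zero or two fresh variables according to the type of $\dot z$.
\begin{align*}
\mathsf{seq}_\theta(x,R,S)&=\Let{(\oc x,\S f)}{R}\Let{(\oc y,\S g)}{S}\bigl(\oc y,\S\lambda\tup\theta.\,g\tup{f\tup{\theta_1},\theta_2}\bigr),\\
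\mathsf{open}_\theta(\dot z,S)&=\Let{(\oc y,\S g)}{S}\bigl(\oc y,\S\lambda\tup\theta.\,\Let{\tup{\tup{\vec u},\theta_2}}{\tup{\dot z,\theta_2}}g\tup{\vec u,\theta_2}\bigr).
\end{align*}
In~\cite{GP} the same rearrangements of tuples are written with splitting and fusion combinators. These have no workload, so the choice does not affect our arguments.

\subsection{Translation $\delta$}

Let $b^\circ$ be $0_H$, ${\dplus}_H\tup{\dot x,\dot y}$, $({\dmul}_H\,x)\dot y$, $\tup{\dot y,\dot y}$ or $\tup{\vec{\dot y}}$, for the five tangent atoms in order. Then
\begin{gather*}
\delta_\theta(a)=(a^\circ,\S\lambda u.\tup{}),\qquad\delta_\theta(b)=(\oc(),\S\lambda\tup\theta.b^\circ),\qquad\delta_\theta((x;\dot y))=(\oc x,\S\lambda\dot y.\dot y),\\
\delta_\theta(\Let{(x;\dot y)}{e_1}e_2)=\mathsf{seq}_\theta(x,\delta_{\theta_1}(e_1),\delta_{\dot y,\theta_2}(e_2)),\\
\delta_\theta(\Let{\dten(\vec{\dot y})}{\dot z}e_2)=\mathsf{open}_\theta(\dot z,\delta_{\vec{\dot y},\theta_2}(e_2)),\\
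\delta_\theta(\Let{\otimes(\vec x)}{z}e)=\Let{(\oc\vec x)}{z}\delta_\theta(e),\\
\delta_\theta(\drop(e))=\Let{(\oc x,\S f)}{\delta_\theta(e)}\bigl(\oc(),\S\lambda u.(\lambda u'.\tup{})(fu)\bigr).
\end{gather*}

\begin{theorem}[Type, soundness and workload of $\delta$]\label{th:delta}
Let $\Gamma;\dot\Gamma\vdash e:(\tau;\sigma)$, let $\theta$ enumerate $\dot\Gamma$, and let $L$ be the type of $\tup\theta$.
\begin{enumerate}
\item[(a)] $\delta_\theta(e)\in\LL^{\mathtt A}$ has type $\oc\mathtt p(\tau)\otimes\S(L\multimap\mathtt t(\sigma))$ in the environment $\oc\mathtt p(\Gamma)$.
\item[(b)] $\sem{\delta_\theta(e)}=\sem e$. If $\sem e\rho=(v,\ell)$, then substituting the numerals of $\rho$ in $\delta_\theta(e)$ gives a term that reduces to some $(\oc\underline v,\S M)$, with $M\underline s\to^*\underline{\ell(s)}$ for all $s$.
\item[(c)] $\delta_\theta(e)$ is safe and $\W(\delta_\theta(e))\le\W(e)$.
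\end{enumerate}
\end{theorem}

Primal expressions also have a direct translation $\dB$ into the sort $P$. It sends $x$ to $\oc x$ and $a$ to $a^\circ$, turns each let into the corresponding primal definition, and sends $\drop(e^p)$ to $\Let{\oc x}{\dB(e^p)}\oc()$. Clause by clause, $\dB(e^p)$ computes the same function as $e^p$.

\section{Forward}\label{sect:forward}

Let $\theta$ be a list of primal variables containing the free variables of the term, and let $\dot\theta$ list their tangents. In the last two clauses, $\theta_1=\theta\cap\FV(Q)$ and $\theta_2=\theta\cap\FV(P)$.
\begin{gather*}
\F_\theta(\oc x)=(\oc x,\S\lambda\tup{\dot\theta}.\dot x),\qquad
\F_\theta(\oc\underline r)=(\oc\underline r,\S\lambda\tup{\dot\theta}.\underline 0),\qquad
\F_\theta(\oc(\oc\vec x))=(\oc(\oc\vec x),\S\lambda\tup{\dot\theta}.\tup{\vec{\dot x}}),\\
\begin{aligned}
\F_\theta(\varphi(\oc\vec x))={}&\Let{\oc w_1}{\partial_1\varphi(\oc\vec x)}\cdots\Let{\oc w_n}{\partial_n\varphi(\oc\vec x)}\\
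&\bigl(\varphi(\oc\vec x),\S\lambda\tup{\dot\theta}.\,w_1\dmul\dot x_1\dplus\cdots\dplus w_n\dmul\dot x_n\bigr),
\end{aligned}\\
\F_\theta(\Let{\oc x}{Q}P)=\mathsf{seq}_{\dot\theta}(x,\F_{\theta_1}(Q),\F_{x,\theta_2}(P)),\\
\F_\theta(\Let{(\oc\vec x)}{z}P)=\Let{(\oc\vec x)}{z}\mathsf{open}_{\dot\theta}(\dot z,\F_{\vec x,\theta_2}(P)).
\end{gather*}
Let $\dead(P)$ be the sum of $|E|$ over the variables $x:E$ that $P$ binds and never uses.

\begin{theorem}[Type, soundness and workload of $\F$]\label{th:forward}
Let $\oc\Sigma\vdash P:\oc\mathtt p(\tau)$, let $\theta$ enumerate $\Sigma$, and let $L$ be the type of $\tup{\dot\theta}$.
\begin{enumerate}
\item[(a)] $\F_\theta(P)\in\LL^{\mathtt A}$ has type $\oc\mathtt p(\tau)\otimes\S(L\multimap\mathtt t(\tau))$ in $\oc\Sigma$.
\item[(b)] If $P$ denotes $h$, then $\sem{\F_\theta(P)}\rho=(h(\rho),\mathrm Dh(\rho))$. For every $e^p$ with free variables $\theta$,
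\[\F_\theta(\dB(e^p))\sim\delta_{\dot\theta}(\FJ(e^p)).\]
\item[(c)] $\F_\theta(P)$ is safe. If $\theta$ enumerates $\FV(P)$, then $\W(\F_\theta(P))\le 3m\,\W(P)+\dead(P)$.
\end{enumerate}
\end{theorem}

\section{Unzipping}\label{sect:unzipping}

We set $\U(R)=\epsilon[(P,\S F)]$ for the following triple $R^\bullet=(\epsilon,P,F)$, in which $\epsilon$ is a stack of primal definitions.
\begin{gather*}
(P,\S F)^\bullet=([\,],P,F),\qquad(\Letk S_1)^\bullet=(\Letk\epsilon_1,\ P_1,\ F_1),\\
(\Let{\S f}{\S F}S_1)^\bullet=(\epsilon_1,\ P_1,\ \Let{\S f}{\S F}F_1),\\
(\Let{(\oc x,\S f)}{S_1}S_2)^\bullet=(\epsilon_1[\Let{\oc x}{P_1}\epsilon_2],\ P_2,\ \Let{\S f}{\S F_1}F_2).
\end{gather*}

\begin{theorem}[Type, soundness and workload of $\U$]\label{th:unzip}
Let $R\in\LL^{\mathtt A}$.
\begin{enumerate}
\item[(a)] $\U(R)\in\LL^{\mathtt A}$ has the same type and environment as $R$.
\item[(b)] $\sem{\U(R)}=\sem R$ and $\U(R)\sim R$. For every $e$ of Linear A, $\U(\delta_\theta(e))\sim\delta_\theta(\UJ(e))$.
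\item[(c)] $\W(\U(R))=\W(R)$, and $\U(R)$ is safe if $R$ is.
\end{enumerate}
\end{theorem}

\section{Transpose}\label{sect:transpose}

Let $U$ have type $H$, and let $X$ list its free tangent variables in some fixed order. We define a pattern $q_U$ of type $H$, and a term $\T(U)$ of the type of $\tup X$ whose free tangent variables belong to $q_U$. For a pair, $q_{\tup{U_1,U_2}}=\tup{q_{U_1},q_{U_2}}$. In all other cases $q_U$ is a fresh variable $q$.
\begin{gather*}
\T(u)=q,\qquad\T(\underline 0)=\T(\tup{})=\tup{},\qquad\T(FU')=\Let{q_{U'}}{\T(F)\,q}\T(U'),\\
\T(\tup{U_1,U_2})=\Let{\tup{\tup{X_1^1},\tup{X_2^2}}}{\tup{\T(U_1),\T(U_2)}}\nu.
\end{gather*}
Here $X_i^i$ lists a fresh copy $u^i$ of each free tangent variable $u$ of $U_i$. The term $\nu$ is $\tup X$ with each $u$ replaced by $u^1\dplus u^2$ if both copies exist, and by its only copy otherwise.

Each $f:L\multimap H$ has a partner $\rev f:H\multimap L$. Let $p_X$ be the term obtained from $p$ by replacing the variables outside $X$ with zeros, and let $Z$ be of sort $F$ or $R$.
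\begin{gather*}
\T(f)=\rev f,\qquad\T({\dplus})=\lambda u.\tup{u,u},\qquad\T({\dmul}\,x)={\dmul}\,x,\\
\T(\lambda p.U)=\lambda q_U.\,\Let{\tup X}{\T(U)}p_X,\\
\T((P,\S F))=(P,\S\T(F)),\qquad\T(\Letk S)=\Letk\T(S),\\
\T(\Let{\S f}{\S F}Z)=\begin{cases}\Let{\S\rev f}{\S\T(F)}\T(Z)&\text{if }\rev f\in\FV(\T(Z)),\\ \T(Z)&\text{otherwise,}\end{cases}\\
\T(\Let{(\oc x,\S f)}{R}S)=\begin{cases}\Let{(\oc x,\S\rev f)}{\T(R)}\T(S)&\text{if }\rev f\in\FV(\T(S)),\\ \Let{\oc x}{\epsilon[P]}\T(S)&\text{otherwise, where }R^\bullet=(\epsilon,P,F).\end{cases}
\end{gather*}
In~\cite{GP} the last two clauses test instead whether $f$ is free in the original body. The two tests give the same term when every bound function variable is used, as it is in the images of $\delta$ and $\F$ and in their unzippings.

For a linear valuation $\rho$, let $\rho^*$ agree with $\rho$ on primal variables and send $\rev f$ to $\rho(f)^*$.

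\begin{theorem}[Type, soundness and workload of $\T$]\label{th:transpose}
Let $R\in\LL^{\mathtt A}$ have type $\oc E\otimes\S(L\multimap H)$ in $\oc\Sigma,\S\Phi$.
\begin{enumerate}
\item[(a)] $\T(R)\in\LL^{\mathtt A}$ has type $\oc E\otimes\S(H\multimap L)$ in $\oc\Sigma,\S\rev\Phi$. It is safe if $R$ is.
\item[(b)] If $\rho$ is linear and $\sem R\rho=(v,\ell)$, then $\ell$ is linear and $\sem{\T(R)}\rho^*=(v,\ell^*)$. For every $d$ of Linear B,
\[\T(\delta_\theta(d))\sim\delta_{\dot u}(\TJ_{\theta;\dot u}(d)).\]
\item[(c)] If $R$ is safe and $\Phi$ is empty, then $\W(\T(R))+|L|\le\W(R)+|H|$. Equality holds if every bound function variable of $R$ is used.
\end{enumerate}
\end{theorem}

\paragraph*{Skipping Unzipping}
By (b), the denotation of $\T(R)$ depends only on that of $R$, which unzipping does not change.

\begin{corollary}\label{cor:skip}
For $R,R'\in\LL^{\mathtt A}$, if $R\sim R'$ then $\U(R)\sim\U(R')$ and $\T(R)\sim\T(R')$. Moreover $\T(R)\sim\T(\U(R))$.
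\end{corollary}

This corollary and items (a) and (b) of Theorem~\ref{th:transpose} hold with either test for unused functions.

\begin{corollary}\label{cor:gradient}
Let $e^p$ compute $h$, with free variables $\theta$ and result type $\tau$, and let $P=\dB(e^p)$. Then
\[
\T(\F_\theta(P))\sim\T(\U(\F_\theta(P)))\sim\delta_{\dot u}(\TJ_{\dot\theta;\dot u}(\UJ(\FJ(e^p)))).
\]
All three terms denote $\rho\mapsto(h(\rho),\mathrm Dh(\rho)^*)$. The first two are safe, with workload at most $3m\,\W(e^p)+|\tau|-|\dot\theta|$.
\end{corollary}

\section{Comparison with the original statements}\label{sect:comparison}

Each change that we made to the workload statements of~\cite{GP} answers a counterexample.

\paragraph*{Unused variables}
The printed forward bound is $\W(\F(P))\le c\,\W(P)$ for a constant $c$. Take $P=\Let{\oc x}{\oc y}\oc\underline 1$ with $y:\oc\R\otimes\oc\R$. Then $\W(P)=0$, while $\F(P)$ discards two tangent scalars and has workload $2$. Our bound is the printed one, with $c=3m$, whenever $P$ uses all its bound variables.

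\paragraph*{Shared functions}
The printed transpose inequality does not assume safety. Take $R=(\oc(),\S F)$ with
\[F=\Let{\S f}{\S{\dplus}}\lambda u.\tup{fu,fu}\ :\ \R\with\R\multimap\R\with\R.\]
Then $\W(R)=1$, while $\T(R)$ adds two vectors of $\R\with\R$ and has workload $2$. The inequality would read $2+2\le1+2$.

\paragraph*{Unused functions}
Take the safe term $R=(\oc(),\S F)$ with
\[F=\Let{\S g}{\S\lambda u.\tup{u,u}}\Let{\S f}{\S g}\lambda u'.u'\ :\ \R\multimap\R.\]
Then $\W(R)=3$, the charge for the unused $f:\R\multimap\R\with\R$. The original test removes $f$ but keeps $g$. The result contains one addition and an unused $\rev g$, so the inequality would read $4+1\le3+1$. Our test is the condition that the proof in~\cite{GP} actually uses.

\section{Conclusion}

The comparison between Linear A and $\LL$ rests on two facts. Equivalence at the types of AD is equality of functions, and transposition changes the workload by at most the number of outputs minus the number of inputs. With these, every commutation is the chain rule, a reordering of definitions or the calculation of an adjoint. We have not reproved the rewriting theory of $\LL$ or the operational reading of $\W$ outside the fragment, since the argument needs neither.

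\appendix

\section{Autodiff}

\begin{proof}[Proof of Proposition~\ref{prop:jax}]
Each item is a structural induction.

(a) Variables, literals and tuples compute linear or constant maps. The clause for $\varphi$ expresses its derivative through the partial derivatives. For a let, $h(\rho)=h_2(h_1(\rho),\rho)$, and by~\eqref{eq:let} the tangent part of the output is
\[s\mapsto\mathrm Dh_2(h_1(\rho),\rho)\,(\mathrm Dh_1(\rho)s,\,s).\]
This is $\mathrm Dh(\rho)$ by the chain rule. Unpacking and $\drop$ compose the function with a linear map, and their clauses compose the tangent part with the same map.

(b) A stack $K$ extends $\rho$ to a valuation $\rho K$ by evaluating its definitions in order. We show $\sem e\rho=\sem{(e^p;\dot e)}\rho K$. Only $\Let{(x;\dot y)}{e_1}e_2$ combines two stacks. In that case $\rho K=\rho K_1[x{:=}v_1]K_2$, where $v_1$ is the primal value of $e_1$ by induction. Bound names are distinct, so $\dot e_1$ has the same denotation at $\rho K$ as at $\rho K_1$. Likewise $e_2^p$ and $\dot e_2$ have the same denotations at $\rho K$ as at $\rho[x{:=}v_1]K_2$. The induction hypotheses now give~\eqref{eq:let}. In the other cases the same construct is applied on both sides.

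(c) The primal part is unchanged. Identities and scalings are self-adjoint, addition and duplication are adjoint to each other, and the adjoint of a zero map is zero. Up to regrouping coordinates, a pair denotes $\ell_1\times\ell_2$ and a let denotes $\ell_2\circ(\ell_1\times\mathrm{id})$. Their images denote $\ell_1^*\times\ell_2^*$ and $(\ell_1^*\times\mathrm{id})\circ\ell_2^*$. Regrouping, which includes unpacking, is an isometry, so its adjoint is the inverse regrouping that the clauses perform.
\end{proof}

\section{$\LL$}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Substituting closed terms for the variables of some patterns preserves typability. Indeed, one deletes these patterns from the derivation, with the rules acting on them, and grafts closed derivations at their axioms.

Define the \emph{computable} closed terms by induction on types. At $A\multimap B$, $M$ is computable if $MN$ is computable for every computable $N$. At any other type, $M$ is computable if it reduces as in the statement, with computable $M_i$. By induction on types, a closed term that reduces to a computable term is computable. By induction on $p$, a computable term of the type of $p$ reduces to a value $V$ such that $\{V/p\}$ substitutes computable terms.

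Given $\Delta\vdash M:A$, we show by induction on the derivation that $M\gamma$ is computable whenever $\gamma$ substitutes computable terms for the variables of $\Delta$. For an abstraction and a computable $N$,
\[(\lambda p.M\gamma)N\to^*(\lambda p.M\gamma)V\to M\gamma\{V/p\},\]
and the last term is computable by induction. The computable arguments of $\varphi$, $\dplus$ and $\dmul$ reduce to numerals, after which a numeric step applies. Variables, applications and constructors are immediate from the definition, and the other rules do not change the term.

So every closed term is computable. At ground types, iteration yields a numeral, which has the same denotation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adequacy}]
\emph{Closed terms.} Consider the types in which every arrow has a ground source. We show by induction on such a type that $M\sim N$ if and only if $\sem M=\sem N$.

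At $\R$ and $\one$, this follows from Lemma~\ref{lem:eval} and the invariance of denotations. At $\top$, both sides always hold. At $\otimes$ and $\oc$, both terms reduce to constructors whose components denote the components of $\sem M$ and $\sem N$, so the induction hypothesis applies. At $\with$, apply it to the projections. At $A\multimap B$, the hypothesis for $A$ and $B$ turns $M\sim N$ into the statement that $\sem M$ and $\sem N$ agree on the denotations of closed terms of type $A$. Since $A$ is ground, these exhaust $\sem A$.

\emph{Open terms.} Related values for $\oc x$ or $\S f$ are thus exactly those with equal denotations. So $M\sim N$ if and only if $\sem M\rho=\sem N\rho$ for all $\rho$ whose values are denoted by closed terms. Numerals give all values of primal variables, which finishes the proof when $\Phi$ is empty.

\emph{Free function variables.} It remains to show that the closed terms of type $L\multimap H$ denote exactly the linear maps. A matrix $(r_{ij})$ is denoted by a term that binds the coordinates $u_j$ and returns the tuple of the sums $\sum_j\underline{r_{ij}}\dmul u_j$.

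For the converse, define for each type $A$ and each $k\ge0$ a set $A_k$ of maps $\sem L\to\sem A$, said to have degree $k$. Let $\R_k$ be the homogeneous polynomials of degree $k$, including $0$. Let $\top_k$ and $\one_0$ contain the unique map, and let $(\oc A)_0=A_0$. For $k>0$, let $\one_k$ and $(\oc A)_k$ be empty. With pairing and application taken pointwise, put
\begin{gather*}
(A\with B)_k=A_k\times B_k,\qquad(A\otimes B)_k=\textstyle\bigcup_{i+j=k}A_i\times B_j,\\
(A\multimap B)_k=\{\psi\mid\psi\,\alpha\in B_{k+j}\text{ for all $j$ and all }\alpha\in A_j\}.
\end{gather*}
If $\Delta\vdash M:A$ and the patterns of $\Delta$ are matched against maps of degrees $k_1,\dots,k_n$, then $\sem M$ has degree $\sum k_i$. This is an induction on the derivation. A pattern $\oc x$ or $()$ must have degree $0$, which justifies weakening, sharing and promotion. The arguments of $\varphi$ have degree $0$, so they are constant. Addition preserves degrees, multiplication adds them, and $\underline 0$ and $\tup{}$ have every degree. The remaining rules restate the definition of $A_k$.

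So a closed term of type $L\multimap H$ has degree $0$. The identity lies in $L_1$, hence the map that the term denotes lies in $H_1$, that is, it is linear.
\end{proof}

\section{Translation}

\begin{proof}[Proof of Lemma~\ref{lem:typing}]
The condition is necessary because applications and pairs $(M,N)$ share only exponential patterns.

For sufficiency, use induction on the term, recalling that $\oc x$ and $\S f$ can be weakened. A variable $u$ is obtained from $p$ by projections, while $\underline 0$ and $\tup{}$ absorb $p$. An additive pair passes its whole environment to both sides, and this covers $\S F$. An application or a pair $(M,N)$ shares $\oc\Sigma$ and gives each $\S f$ to the only side where $f$ can occur. In $FU$, the pattern $p$ goes to $U$.

As for safety, only variables, literals and tuples of variables appear under $\oc$, and function variables are the only variables that are not ground.
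\end{proof}

We record three properties of the wiring terms, all read off their definitions.
\begin{enumerate}
\item[(W1)] $\mathsf{seq}$ combines the denotations of $R$ and $S$ as in~\eqref{eq:let}, and $\mathsf{open}$ unpacks the input $\dot z$ before applying the tangent map of $S$.
\item[(W2)] Each function variable that they bind occurs exactly once.
\item[(W3)] Their workload is that of their arguments, plus the dimension of the variables of $\theta$ outside $\theta_1,\theta_2$ (for $\mathsf{seq}$) or outside $\dot z,\theta_2$ (for $\mathsf{open}$).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:delta}]
By induction, $\delta_\theta(e)$ is simply typed as stated and each function variable occurs once, by (W2) and the clause for $\drop$. Lemma~\ref{lem:typing} gives (a) and safety.

The equality $\sem{\delta_\theta(e)}=\sem e$ holds clause by clause, using (W1). Lemma~\ref{lem:eval} reduces the closed instance to some $(\oc\underline v,\S M)$ with $\sem M=\ell$, and then reduces $M\underline s$ to $\underline{\ell(s)}$.

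Atoms keep their workload. The wiring adds nothing, by (W3), because every tangent variable is used. Dropping a result of type $(\tau;\sigma)$ adds $|\sigma|\le|\tau|+|\sigma|$.
\end{proof}

\section{Forward}

\begin{proof}[Proof of Theorem~\ref{th:forward}]
Item (a) and safety follow from (W2) and Lemma~\ref{lem:typing}.

(b) By (W1), the clauses of $\F$ have the same meaning as those of $\FJ$. So the chain rule gives the denotation as in Proposition~\ref{prop:jax}(a). By that proposition and Theorem~\ref{th:delta}(b), both sides of the equivalence denote $(h,\mathrm Dh)$. Apply Proposition~\ref{prop:adequacy}.

(c) We show, for every $\theta$ containing $\FV(P)$,
\[\W(\F_\theta(P))\le 3m\,\W(P)+\dead(P)+|\theta\setminus\FV(P)|.\]
In the first four clauses, $\lambda\tup{\dot\theta}$ costs the last summand. A primitive of arity $n$ contributes in addition $n+1$ primitives, $n$ products and $n-1$ sums, for a total of $3n\le3m$. In the two let clauses, the wiring costs the last summand, by (W3). The only unused variables in the lists of the recursive calls are those just bound, and $\dead$ pays for them.
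\end{proof}

\section{Unzipping}

\begin{proof}[Proof of Theorem~\ref{th:unzip}]
Unzipping only moves definitions. The terms $R$ and $\U(R)$ have the same operators and the same subterms $\lambda p.U$. They bind the same function variables, with the same occurrences. Primal binders are never charged. This gives the equality of workloads and, by Lemma~\ref{lem:typing}, the type and safety.

The equality $\sem R\rho=\sem{(P,\S F)}\rho\epsilon$ is proved as in Proposition~\ref{prop:jax}(b). In the only case with two stacks, $\rho\epsilon=\rho\epsilon_1[x{:=}v_1]\epsilon_2$ with $v_1=\sem{P_1}\rho\epsilon_1$. By freshness, $F_1$ has the same denotation at $\rho\epsilon$ as at $\rho\epsilon_1$. So $x$ and $f$ receive the two components of $\sem{S_1}\rho$. Since $P_2$, $F_2$ and $\epsilon_2$ mention no variable bound by $\epsilon_1$, the hypothesis for $S_2$ applies.

Finally, $\U(\delta_\theta(e))$ and $\delta_\theta(\UJ(e))$ both denote $\sem e$, by Theorem~\ref{th:delta}(b) and Proposition~\ref{prop:jax}(b). Proposition~\ref{prop:adequacy} gives the two equivalences.
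\end{proof}

\section{Transpose}

\begin{proof}[Proof of Theorem~\ref{th:transpose}]
(a) The clauses respect the grammar and the stated simple types. Distinct occurrences of $\rev f$ come from distinct occurrences of $f$. If these are separated by $\tup{U_1,U_2}$, their images are separated by $\tup{\T(U_1),\T(U_2)}$. Apply Lemma~\ref{lem:typing}.

\smallskip
(b) We prove the claim on denotations together with two others. The map $\ell_F=\sem F\rho$ is linear, with adjoint $\sem{\T(F)}\rho^*$. The map $\ell_U=\sem{\lambda\tup X.U}\rho$ is linear, with adjoint $\sem{\lambda q_U.\T(U)}\rho^*$.

The cases $u$, $\underline 0$, $\tup{}$, $f$, $\dplus$ and ${\dmul}\,x$ are immediate. For the next three, recall that the adjoint of a coordinate projection $\pi$ pads with zeros.
\begin{itemize}
\item $FU'$ gives $\ell_F\circ\ell_{U'}$, and its transpose denotes $\ell_{U'}^*\circ\ell_F^*$.
\item $\lambda p.U$ gives $\ell_U\circ\pi$, where $\pi$ projects on $X$. Its transpose denotes $\pi^*\circ\ell_U^*$.
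\item $\tup{U_1,U_2}$ gives $s\mapsto(\ell_{U_1}\pi_1s,\ \ell_{U_2}\pi_2s)$. The adjoint is $(t_1,t_2)\mapsto\pi_1^*\ell_{U_1}^*t_1+\pi_2^*\ell_{U_2}^*t_2$. The term $\nu$ computes this sum, leaving out the padding zeros.
\end{itemize}
Primal terms and definitions are unchanged. In a function binder, $f$ and $\rev f$ receive adjoint maps by induction, and $x$ receives the same value on both sides. So the induction hypothesis applies to the body. With either test, a binder is omitted only if $\rev f$ is absent from the transposed body, and $\epsilon[P]$ denotes the primal value of $R$ by Theorem~\ref{th:unzip}(b). Omission therefore does not change the denotation.

If $\sem d\rho=(v,\ell)$, both sides of the stated equivalence now denote $(v,\ell^*)$, by Theorem~\ref{th:delta}(b) and Proposition~\ref{prop:jax}(c). Apply Proposition~\ref{prop:adequacy}.

\smallskip
(c) For a safe term $Z$ of sort $U$, $F$ or $R$, define its \emph{gain} $\Delta(Z)$ as the dimension of its output minus that of its input. This is $|H|-|X|$ for sort $U$, and $|H|-|L|$ for the other two sorts. Define its \emph{excess} as
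\[
\exc(Z)=\W(\T(Z))-\W(Z)+\sum_{\rev f\in\FV(\T(Z))}\Delta(f),
\]
where for sort $U$ we read $\W(\T(U))$ as $\W(\lambda q_U.\T(U))$. We show by induction that $\exc(Z)\le\Delta(Z)$, which is the claim when $\Phi$ is empty.

By safety and Lemma~\ref{lem:typing}, disjoint subterms share no function variable, so the sum splits over subterms. The definitions give the following table.
\[
\begin{array}{l|l|l}
Z&\exc(Z)&\Delta(Z)\\\hline
u,\ \ {\dmul}\,x&0&0\\
\underline 0,\ \ \tup{}&|H|&|H|\\
{\dplus}&-1&-1\\
f&\Delta(f)&\Delta(f)\\
FU&\exc(F)+\exc(U)&\Delta(F)+\Delta(U)\\
\tup{U_1,U_2}&\exc(U_1)+\exc(U_2)+|X_1\cap X_2|&\Delta(U_1)+\Delta(U_2)+|X_1\cap X_2|\\
\lambda p.U&\exc(U)-(|L|-|X|)&\Delta(U)-(|L|-|X|)\\
(P,\S F)&\exc(F)&\Delta(F)\\
\Letk S&\exc(S)&\Delta(S)
\end{array}
\]
In the second row, $|H|$ is the charge for the unused $q$. For a pair, $|X_1\cap X_2|$ is the cost of the sums in $\nu$ on the left, and comes from inclusion--exclusion on the right. For $\lambda p.U$, the number $|L|-|X|$ is the charge for the unused part of $p$ in the source. In every row the two columns have the same form, so the inequality is inherited.

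It remains to treat a term $Z$ that defines $f$ by $Z_1$, of sort $F$ or $R$, in a body $Z_2$. Here $\Delta(Z)=\Delta(Z_2)$ and $\Delta(Z_1)=\Delta(f)$. If the binder is kept, then $f$ and $\rev f$ are both used, and
\[\exc(Z)=\exc(Z_1)-\Delta(f)+\exc(Z_2)\le\Delta(Z_2).\]
If it is omitted, the source has workload at least $\W(Z_1)+\W(Z_2)$. The target adds to $\T(Z_2)$ at most the term $\epsilon[P]$, which has no function variable and has workload at most $\W(\U(Z_1))=\W(Z_1)$. Hence $\exc(Z)\le\exc(Z_2)\le\Delta(Z_2)$.

When every bound function variable is used, the same induction shows that $\rev f$ is free in $\T(Z)$ exactly when $f$ is free in $Z$. So no binder is omitted, and every step is an equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:skip}]
By Proposition~\ref{prop:adequacy}, $\sim$ is equality of denotations on linear valuations. We have $\sem{\U(R)}=\sem R$. By Theorem~\ref{th:transpose}(b), $\sem{\T(R)}\rho^*$ is a fixed function of $\sem R\rho$. Since every linear valuation of $\oc\Sigma,\S\rev\Phi$ has the form $\rho^*$, the three claims follow.
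\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
Proposition~\ref{prop:jax} and the items (b) of the four theorems give the common denotation, and Proposition~\ref{prop:adequacy} gives the equivalences. The only unused bound variables of $P$ are those introduced for $\drop$, which Linear A charges. So $\W(P)+\dead(P)\le\W(e^p)$, and $\W(\F_\theta(P))\le3m\,\W(e^p)$ by Theorem~\ref{th:forward}(c). Theorems~\ref{th:unzip}(c) and~\ref{th:transpose}(a,c) give safety and the bound.
\end{proof}

\end{document}
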